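# Repairing Opponent Models after Long Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that models its opponent by a finite automaton must repair the model whenever a prediction fails. Carmel and Markovitch proved that a model $M$ can absorb a counterexample $t$, in polynomial time and without a teacher, using at most $|M|+|t|$ states. In a repeated game $|t|$ is the whole elapsed time, so this bound allows one state for every move ever played. We retain their guarantee and add a second one. For every fixed $\varepsilon>0$ and every game against an $n$-state opponent, a deterministic polynomial-time algorithm returns a consistent model with $O(n|M||t|^\varepsilon)$ states. The algorithm is not given $n$. The construction also separates any two words of length at most $L$ by an automaton with $L^{o(1)}$ states. The best earlier bound known to us for that problem is Chase's $O(L^{1/3}\log^7L)$.

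## 1 Introduction

A model-based agent in a repeated game keeps an automaton that explains its opponent's past moves, and plays a best response to it. The size of this automaton governs the cost of computing the response. It is therefore important that a failed prediction should not inflate the model.

The main learning theorem of Carmel and Markovitch [1998, Theorem 3] bounds this inflation by the length of the counterexample. As they observe, the bound permits a model as large as the sample. Even if both the model and the opponent are small, one surprise after $L$ moves may cost $L$ states.

In this work we reduce the dependence on $L$ from linear to $L^\varepsilon$, for every $\varepsilon>0$. The result holds for all regular opponents and all sequences of moves. The main task is to build a small automaton that reads the history and stops exactly at the counterexample.

We build it recursively. A counter modulo a prime $p$ shrinks the problem by a factor $p^{\Omega(1)}$, but a new counter at every level would cost as much as it saves. We arrange for all levels to share one counter. For this to work, every recursive call must be chosen before $p$ is. We choose the calls by a combinatorial argument that involves only the word, and use much smaller primes to check that the automata follow this plan.

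Section 2 reviews earlier work and states the results. Section 3 sets up the induction. Section 4 contains the combinatorial argument, and Section 5 turns it into automata. Section 6 proves the main theorem and two consequences, and Section 7 discusses what remains open.

## 2 A framework for repairing a model

A *DFA* is a Moore machine $M$ over fixed input and output alphabets. It has $|M|$ states, and $M(s)$ is its output after the string $s$.

**Definition 1** An *example* is a pair $t=(s,\beta)$ of a string and the opponent's output after that string. Its size is $|t|=|s|+1$. A DFA is *consistent* with it if $M(s)=\beta$. A *game of length $L$* supplies one example for each prefix of a string of length $L$.

In the *repair problem* we are given a sample $D$, a DFA $M$ consistent with $D$, and a further example $t$ of the same opponent. We must return a DFA consistent with $D\cup\{t\}$. Let $k$ be the number of prefixes of strings in $D\cup\{t\}$.

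### 2.1 Background

With a teacher, a minimal DFA can be learned in polynomial time [Angluin, 1987]. Without one, the smallest consistent DFA is hard to approximate even within a nearly linear factor [Chalermsook *et al.*, 2014]. Finding it is NP-hard already for the prefixes of one string [Dumitru *et al.*, 2026]. Passive learning is possible under random inputs and suitably random automata [Freund *et al.*, 1997, Cheng, 2026].

For worst-case repair, Carmel and Markovitch [1998] obtain $|M|+|t|$ states in time polynomial in $k$ and $|M|$. Linear costs also arise in work on exception lists [Board and Pitt, 1992] and on incremental automata [Carrasco and Forcada, 2002]. No bound in terms of $|M|$ and $|t|$ alone can be sublinear in $|t|$. An output that first changes after $a^L$ forces $L+1$ states, although the old model has one. A better bound must therefore involve another parameter, such as the size of the opponent.

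When $D$ has one example and $M$ has one state, repair is the *separating words problem* of Goralčík and Koubek [1986]. For words of length $L$, Robson [1989] obtained $O(L^{2/5}\log^{3/5}L)$ states and Chase [2021] obtained $O(L^{1/3}\log^7L)$. Demaine *et al.* [2011] survey the problem.

We use several known ideas. Robson selects one occurrence of a factor by its position modulo a prime. Isolating a pattern by repeated halving is the idea behind deterministic sampling [Vishkin, 1991]. Checking lengths modulo small primes is standard, as is reweighting by errors [Littlestone and Warmuth, 1994].

### 2.2 The repair algorithm

The positions of a word $Z$ are $0,\dots,|Z|$. We write $Z[x]$ for its $x$-th letter and $Z(x,y]$ for $Z[x+1]\cdots Z[y]$. Let $e(Z)$ be the largest integer $e$ such that $Z$ ends in $v^e$ for some nonempty $v$.

**Definition 2** An *acceptor* is a deterministic finite automaton that may, on reading a letter, accept and halt. It *fits* $Z$ if on input $Z$ it accepts at the last letter. A *probe* of $Z$ is an index $b$, and a word $W$ *violates* it if $W[b]\ne Z[b]$. Given $Z$ and a set of probes, an acceptor *errs* on $W$ if it accepts a prefix of $W$ that has length different from $|Z|$ or violates a probe.

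Figure 1 gives the algorithm.

```
Algorithm: Repair(D, M, t),  t = (s, β)
  if M(s) = β, return M
  M1 ← M with a private copy of the path of s, ending in output β
  if s is empty or D ∪ {t} is not prefix-closed, return M1
  annotate each letter of the sample with the state of M after it
  Z ← the annotated s
  for each other maximal string W of the annotated sample
      put a probe at the first difference between W and Z
  A ← the acceptor of Theorem 2 for Z and these strings
  M2 ← M × A, with output β when A accepts and M's output otherwise
  return the smaller of M1 and M2
```
*Figure 1: Repairing a model.*

**Theorem 1** *For every $\varepsilon>0$ there is a constant $c$ for which the following holds. Repair runs in deterministic time polynomial in $k$ and $|M|$, and returns a DFA consistent with $D\cup\{t\}$ that has at most $|M|+|t|$ states. If $D\cup\{t\}$ comes from $r$ games of length at most $L$ against an $n$-state opponent, this DFA has at most*
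$$\min\bigl\{\,|M|+|t|,\ \ c\,n\,|M|\,(L^\varepsilon+r^c)\,\bigr\}$$
*states. In particular, for one game it has $O(n|M||t|^\varepsilon)$ states.*

Most of the proof lies in the construction of $A$.

**Theorem 2** *For every $\varepsilon>0$ there are a constant $c$ and a deterministic polynomial-time algorithm for the following task. The input is a nonempty word $Z$, at most $r$ probes and at most $r$ further words, where $r\ge1$. All the words have length at most $L$, over any finite alphabet. The output is an acceptor with at most $c\,e(Z)(L^\varepsilon+r^c)$ states that fits $Z$ and errs on none of the further words.*

## 3 Sharing one clock among many automata

### 3.1 Parameters and programs

Fix an input of Theorem 2 and put
$$C=\max(10,\lceil10/\varepsilon\rceil),\qquad K=\max\bigl(\lceil L^{1/C}\rceil,(2r)^{c_0}\bigr),\qquad E=\max(K^5,e(Z)+1).$$
Increase $L$ to $K^C$, and put
$$h=\lceil\log_2L\rceil+3,\qquad a_j=(4h)^{C+2-j},\qquad S=2a_0+5.$$
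These parameters stay fixed throughout the recursion, while $Z$ will denote various words.

A quantity is *small* if it is at most $(2r\log_2K)^{O(1)}$, and $\tilde O(f)$ means a small multiple of $f$. The exponent in a conclusion may depend on $C$ and on the exponents in the hypotheses, but not on $c_0$. Our induction has $C$ steps, so only finitely many exponents occur. We choose the constant $c_0$ so that all our small quantities are at most $K^{1/10}$.

The prime $p$ will lie in $[K^4E,2K^4E]$, which contains $\Omega(K^4E/\log L)$ primes by Chebyshev's estimate. *For almost every $p$* means for all these primes outside an explicitly computed set of size $\tilde O(K^3E)$. A small number of such conditions can be combined, and some prime satisfies them all. In particular, we may require that $p$ divide none of $\tilde O(K^3E)$ given nonzero integers of magnitude $L^{O(1)}$.

**Definition 3** A *program* is an acceptor whose transitions may also depend on the *clock*, the current position modulo $p$. Its *size* is its number of states, not counting the clock. A *scanner* is defined likewise, except that it never halts and may *tick* on reading a letter.

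To use a program on a factor beginning at position $x$, we shift the clock values in its table by $x$. Sequential composition adds sizes and parallel composition multiplies them. In both cases there is only one clock. A program *dies* by entering a nonaccepting sink.

All inputs have length at most $L$. Distributions on inputs are given as weighted lists.

### 3.2 Periodic stretches

**Definition 4** A position of a word is *free* if no $E$-th power of a nonempty word ends there. A word is *$\Delta$-compact* if its last position is free and all its other free positions are at most $\Delta$.

Deleting a prefix of the word keeps free positions free.

A word is *primitive* if it is not a power of a shorter word. We use the theorem of Fine and Wilf [1965]: a word of length at least $d+d'$ with periods $d$ and $d'$ has period $\gcd(d,d')$. The next lemma is of a well-known kind; compare [Mignosi *et al.*, 1998].

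**Lemma 3** *If $u$ is primitive, the two-sided infinite word $u^\infty$ has a position at which no fourth power of period less than $|u|$ ends.*

**Proof.** We use induction on $|u|$. If there is no such fourth power, any position will do. Otherwise let $v$ be a longest primitive word with $|v|<|u|$ such that $v^4$ occurs. Extend this occurrence to the left while the period $|v|$ persists. Since $u$ is primitive, the extension stops at some position $\alpha$. Choose $x\in[\alpha+2|v|,\alpha+3|v|)$ in the phase that the induction hypothesis gives for $v$.

Suppose that a fourth power with a primitive root of length $d<|u|$ ends at $x$. Then $d\le|v|$, and equality would extend the stretch beyond $\alpha$. If $d<|v|$, the power cannot lie inside the stretch, by the choice of $x$. So it covers the last $2|v|$ letters, and the theorem of Fine and Wilf contradicts the primitivity of $v$. □

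Fix one such position. It and its translates by multiples of $|u|$ are the *stations* of $u^\infty$.

**Lemma 4** *Suppose that the interval $(x,y)$ is nonempty and has no free position. Let $\pi$ be the largest length of a primitive word whose $E$-th power ends in $(x,y)$. Then one such power covers $Z(x-(E-1)\pi,\,x+1]$.*

**Proof.** Take the one whose end $w\in(x,y)$ is first. If $w-x>\pi$, then $[w-\pi,w)$ lies in $(x,y)$ and contains a station of this power. An $E$-th power ends at that station. Its primitive root is shorter than $\pi$, by the choice of $\pi$ and $w$. Its last four periods contradict the definition of a station. Hence $w-x\le\pi$. □

**Definition 5** A *break* of $Z$ is a tuple $(\alpha,\pi,\tau,y)$ such that:

- $Z(\alpha,\tau]$ has period $\pi$ and length at least $2\pi$;
- $Z[\tau+1]\ne Z[\tau+1-\pi]$;
- $y$ is the first position after $\tau$ that is free in $Z(\alpha,|Z|]$.

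For a break we have the following fact:

$$\text{if }\tau-\pi-d\ge\alpha,\text{ then }Z(\tau-\pi-d,\tau+1]\text{ does not have period }d.\tag{1}$$

Otherwise $Z[\tau+1]=Z[\tau+1-d]=Z[\tau+1-d-\pi]=Z[\tau+1-\pi]$.

**Lemma 5** *For a break, every position in $(\tau,y)$ ends an $E$-th power of length at most $2\pi$. Consequently $Z(z,y]$ is $(\tau-z+2\pi)$-compact whenever $\alpha\le z\le\tau$.*

**Proof.** If $(\tau,y)$ is nonempty, apply Lemma 4 to it in the word $Z(\alpha,|Z|]$, and let $d$ be the resulting period. By (1), $(E-1)d<\pi+d$, so $Ed\le2\pi$. The powers that end after $\tau+2\pi$ therefore lie within $Z(z,y]$. □

### 3.3 The induction

**Theorem 6** *The following statements hold for $\Delta=K,K^2,\dots,K^C$.*

*$\mathrm{Ver}(\Delta)$. Let $Z$ be a nonempty $\Delta$-compact word of length at most $L$ with a small number of probes. For almost every $p$, for every distribution $\mu$ on inputs, and for every $\eta$ with $1/\eta$ small, there is a program of small size that fits $Z$ and errs with probability at most $\eta$.*

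*$\mathrm{Mark}(\Delta)$. Let a word $Z$ of length at most $\Delta$ be cut into $S$ nonempty groups, each ending at a free position of $Z$. There are an index $2\le i\le S-1$ and a position $z$ in group $i$ such that, for almost every $p$, a scanner of small size behaves as follows on $Z$.*

- *(M1) Started in any state at position $0$, it ticks at $z$ and at no later position of groups $i$ and $i+1$.*
- *(M2) Started in its initial state at the beginning of group $i-1$, it first ticks at $z$.*

*All these objects are computable in deterministic polynomial time.*

We call these programs *verifiers* and these scanners *markers*. The order of the quantifiers is essential. The excluded primes do not depend on $\mu$, and $i$ and $z$ do not depend on $p$.

The following lemma handles mistimed acceptance.

**Lemma 7** *Let $Z$ be cut into a small number $b$ of pieces, each fitted by a program of small size, and let $1/\eta$ be small. Suppose that each program, started at its intended position of a $\mu$-random input, has probability at most $\eta$ of accepting at its intended time with a violated probe. Then a program of small size fits $Z$ and errs with probability at most $(b+1)\eta$.*

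**Proof.** Run the programs in turn, together with a counter modulo a prime $q$. Die if a piece is accepted at a time not congruent to the intended one.

On a given input, the first mistimed acceptance of a piece does not depend on $q$. It escapes the check for at most $h$ primes. So one of the first $\lceil h/\eta\rceil$ primes lets it escape with probability at most $\eta$, and we choose that prime. The errors with correct timing have total probability at most $b\eta$. □

## 4 Looking for rare patterns

This section involves neither automata nor the prime $p$.

**Definition 6** A *block* of order $m$, where $m$ is small, is a sequence of positions $x_0<\dots<x_{SN}$, with $N=(h+1)m$, such that $Y=Z(x_0,x_{SN}]$ has length at most $\Delta/K$ and every $x_a$ is free in $Y$. The words $Z(x_{a-1},x_a]$ are its *cells*, and each has at most $h$ probes. An *imitation* is a factor of $Z$ cut into $m$ pieces that have the lengths of $m$ consecutive cells and violate none of their probes.

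**Lemma 8** *Let $Z$ be as in $\mathrm{Mark}(\Delta)$, and suppose that one of the three middle groups has at least $K^4$ positions. One can compute an index $2\le i\le S-1$, a block in group $i$, and sets $O,O'$ of positions with the following properties.*

1. *$|O|=\tilde O(K^3E)$, and every imitation within groups $i-1,i,i+1$ has a piece that ends in $O\cup O'$.*
2. *If $O'$ is nonempty, group $i$ contains a break $(\alpha,\pi,\tau,y)$ with $\alpha\le x_0$ and $x_{SN}\le\tau<x_{SN}+\pi$, and all cell lengths are multiples of $\pi$. Let $\hat Y$ be $Y$ continued periodically for $\pi$ more letters. Then the end of $\hat Y$ is free, $|\hat Y|+2\pi\le\Delta/K$, every position of $O'$ is followed in $Z$ by $\hat Y$, and $O'\cap[x_0,y)=\emptyset$.*

**Proof.** Pad $Z$ on the left with blanks. A position $x\in\{1,\dots,|Z|\}$ *carries* the pair $(o,\ell)$ if $Z[x+1-o]=\ell$. Here $o\ge1$ is an offset and $\ell$ is a letter. A *pattern* is a set of pairs, and its *span* is its largest offset, or $0$ if it is empty. A position *matches* a pattern if it carries all its pairs. An *occurrence* of a word is a position at which that word ends. Put
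$$F_j=K^4/2^{j-1},\qquad m_j=1+3\sum_{j'<j}H_{j'},\qquad H_j=S(h+1)m_j+1.$$

**The stages.** Stage $j\ge1$ begins with a pattern $\Pi_{j-1}$, a word $U_{j-1}$ and a group called the *centre*. They satisfy three conditions:

- every occurrence of $U_{j-1}$ matches $\Pi_{j-1}$;
- the centre contains at least $F_j$ occurrences;
- distinct occurrences are more than $K^{j-1}/2$ apart.

We start with the empty pattern, the empty word and the large middle group. The last two conditions force $j\le C+1$, so all the $m_j$ and $H_j$ that we use are small.

Let $X$ be the set of occurrences of $U_{j-1}$, and let $\Pi=\Pi_{j-1}$. The *window* consists of the groups within distance $2a_j$ of the current centre. A pair is *frequent* if some single group of the window has at least $F_j$ elements of $X$ that carry it.

Suppose that two frequent pairs have the same offset $o\le\mathrm{span}(\Pi)+K^j$. One of them is carried by at most half of all of $X$. Add that pair to $\Pi$, restrict $X$ to the positions that carry it, and move the centre to a group that witnesses its frequency. Repeat this step as long as possible.

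Call the results $\Pi_j$ and $X_j$, and put $\lambda_j=\mathrm{span}(\Pi_j)+K^j$. Each offset up to $\lambda_j$ now has at most one frequent letter. Let $U_j$ be a word of length $\lambda_j$ that has this letter at every offset where one exists. Then $U_j$ ends in $U_{j-1}$ and agrees with $\Pi_j$, so its occurrences belong to $X_j$. Let $R_j$ be the rest of $X_j$. Each element of $R_j$ carries an infrequent pair of offset at most $\lambda_j$.

Over all stages, $X$ never grows, stays nonempty, and is halved by every added pair. Hence $|\Pi_j|\le\log_2L$ and $\lambda_j\le hK^j$. The *core* of stage $j$ consists of the groups within distance $a_j$ of its final centre. Since $2a_jh\le a_{j-1}$, every window of stage $j$ lies in all earlier cores and within groups $2,\dots,S-1$.

We will pass to stage $j+1$ only if $U_j$ has no period at most $K^j/2$. This gives the following fact in stage $j$:

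$$\text{if a word ends both in }U_{j-1}\text{ and in an }E\text{-th power of period }d,\text{ then }d>K^{j-1}/2.\tag{2}$$

Otherwise $K^{j'-1}/2<d\le K^{j'}/2$ for some $1\le j'<j$. Then $Ed\ge\lambda_{j'}$, so $U_{j'}$ has period $d$, a contradiction.

**Case 1: some group $i$ of the core has $H_j$ elements of $R_j$, pairwise at least $\lambda_j$ apart and at most $\Delta/K$ apart.**

Take them as a block of order $m_j$. The probes of the cell ending at $x_a$ are given by $\Pi_j$ and by one infrequent pair, of offset at most $\lambda_j$, that $x_a$ carries. Let $O$ consist of the elements of $X_j$ in groups $i-1,i,i+1$ that carry one of these infrequent pairs. Then $|O|\le3H_jK^4$. Let $O'$ be empty.

Each $x_a$ is free in $Y$. Indeed, suppose that an $E$-th power of period $d$ inside $Y$ ends there. By (2), $\lambda_j\le Ed/2$. The positions $x_a-bd$ with $0\le b\le E/2$ then lie in group $i$ and share their last $\lambda_j$ letters. Since $E/2>F_j$, the pair chosen for $x_a$ would be frequent.

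Now consider the $m_j$ ends of the pieces of an imitation within the three groups. They all match $\Pi_j$. An end that is not an occurrence of $U_{j-1}$ belongs to $R_{j'}$, where $j'<j$ is least such that it is not an occurrence of $U_{j'}$. Case 1 failed in stage $j'$, so at most $3H_{j'}$ of the ends belong to $R_{j'}$. By the definition of $m_j$, some end is an occurrence of $U_{j-1}$. That end belongs to $O$, which finishes this case.

If Case 1 fails, every group of the core has $\tilde O(K^2)$ elements of $R_j$. To see this, cut the group into at most $K$ intervals of length at most $\Delta/K$. In each of them, a greedy choice covers $R_j$ by fewer than $H_j$ intervals of length $\lambda_j$. Each of these holds $\tilde O(K)$ occurrences of $U_{j-1}$. It follows that the centre has at least $F_j-\tilde O(K^2)\ge F_{j+1}$ occurrences of $U_j$.

**Case 2: Case 1 fails and $U_j$ has no period at most $K^j/2$.**

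The three conditions hold for stage $j+1$, and we continue with that stage.

**Case 3: Case 1 fails and the least period $\pi$ of $U_j$ is at most $K^j/2$.**

Here $\pi>K^{j-1}/2$, because $U_j$ ends in $U_{j-1}$. Occurrences of $U_j$ are at least $\pi$ apart, so $\pi=O(\Delta/K^4)$.

Split the occurrences in each group into maximal progressions of difference $\pi$. Suppose that $x$ begins a progression and $x-\pi$ is in the same group. The last $\lambda_j-\pi$ letters at $x-\pi$ form a suffix of $U_j$. This suffix covers both $U_{j-1}$ and the span of $\Pi_j$, so $x-\pi\in R_j$. At most one progression begins in the first $\pi$ positions of a group. Each group of the core therefore has $\tilde O(K^2)$ progressions.

From $\tilde O(K)$ consecutive terms of a progression we can form a block of order $m_{j+1}$. Let the cell length be the least multiple of $\pi$ that is at least $\lambda_j$, and give every cell the probes of $\Pi_j$. Then $|\hat Y|+2\pi=\tilde O(K)\pi\le\Delta/K$. Also $|\hat Y|=\tilde O(K^j)<EK^{j-1}/2$. So by (2), all the $x_a$ and the end of $\hat Y$ are free in $\hat Y$. The counting argument of Case 1, now including $R_j$, shows that every imitation within three groups of the core has a piece ending at an occurrence of $U_j$.

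Suppose first that the centre and its two neighbours contain at most $K^3E$ occurrences. Let $O$ consist of these, let $O'$ be empty, and let $i$ be the centre. The centre has a progression with at least $F_{j+1}/\tilde O(K^2)$ terms, which is enough for the block.

Otherwise one of these three groups, which we take as $i$, has a progression with at least $2E$ terms. Form the block so that $x_{SN}$ is the last term. Let $\alpha$ be the first term, and let $\tau$ be maximal such that $Z(\alpha,\tau]$ has period $\pi$. The end of group $i$ is free, so it comes after $\tau$. Thus group $i$ contains a break $(\alpha,\pi,\tau,y)$, and $x_{SN}\le\tau<x_{SN}+\pi$.

Among the occurrences of $U_j$ in groups $i-1,i,i+1$, put those followed by $\hat Y$ in $O'$ and the others in $O$. Each progression contributes at most $|\hat Y|/\pi$ terms to $O$, so $|O|=\tilde O(K^3)$.

An occurrence in $[x_0,\tau]$ is a term of our progression. It is not followed by $\hat Y$, which would continue the period through $\tau+1$. An occurrence in $(\tau,y)$ would end an $E$-th power of length at most $2\pi\le K^j$, by Lemma 5, contrary to (2). Hence $O'\cap[x_0,y)=\emptyset$. □

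## 5 Building markers and verifiers

In Lemmas 9–14 we assume $\mathrm{Ver}(\Delta/K)$ and $\mathrm{Mark}(\Delta/K)$.

### 5.1 Scanning for a block

**Lemma 9** *In every block one can select $N$ consecutive cells, independently of $p$, so that the following holds for almost every $p$. For any list of at most $2L$ inputs, there are a program $\Theta$ and a scanner, both of small size, with these properties.*

- *(a) $\Theta$ runs, in turn, programs that fit the selected cells. It dies unless the clock at each cell boundary has the value it has at that boundary in the block. On each listed input, started with the proper clock value, at most $h$ of these programs err.*
- *(b) The scanner ticks only when a run of $\Theta$ accepts. In its initial state no run is in progress.*
- *(c) Whatever its state at $x_0$, the scanner discards any earlier run and executes $\Theta$ on the selected cells. It therefore ticks at their end.*

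**Proof.** Cut $Y$ into $S$ groups of $N$ cells and apply $\mathrm{Mark}(\Delta/K)$, obtaining $i'$ and $z'$. Select the cells of group $i'+1$.

The scanner runs this marker continuously. At each tick of the marker it discards its current run and begins a new one. The new run executes a program fitting the word from $z'$ to the end of group $i'$, if that word is nonempty, and then executes $\Theta$. Property (b) is immediate, and (c) follows from (M1).

Choose the programs of $\Theta$ from left to right. Initially each listed input has weight $1$. For the next cell, apply $\mathrm{Ver}(\Delta/K)$ with $\eta=1/N$ to the weighted remainders of the inputs whose runs have reached that cell. Double the weight of each input on which the new program errs. The final total weight is at most $2L(1+1/N)^N<2^h$, so no weight is doubled more than $h$ times. □

**Lemma 10** *Let $u$ be primitive, of length $\pi\le\Delta/(E-1)$, and put $\Lambda=S(h+1)\pi$. For almost every $p$ and every station $z$ of $u^\infty$ there is a scanner of small size, called a* lock *for $z$, with the following behaviour. Start it in its initial state anywhere in $u^\infty$. During the next $L$ letters it ticks only at positions congruent to $z$ modulo $p\pi$. It ticks at every such position that is at least $\Lambda$ after the start.*

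**Proof.** The $\pi$ rotations of $u$ are distinct. Repeatedly choose a coordinate on which the remaining rotations differ, and keep a smallest nonempty class. At most $\log_2\pi$ probes isolate one rotation. Shifting the probes cyclically, we isolate the rotation that lies between consecutive stations.

Take $S(h+1)$ copies of this cell. By the definition of a station they form a block of order $1$. Apply Lemma 9 with the $\pi$ factors of $u^\infty$ of length $L$ as the list. Shift the clock so that the selected cells end at $z$. Property (c) gives the required ticks.

Require $p\nmid\pi$. In an accepting run of $\Theta$, at least one of the $h+1$ programs does not err. It ends at a station, with the proper clock value. The remaining cells are then read exactly. So the run ends at a station congruent to $z$ modulo $p$, and hence modulo $p\pi$. □

**Lemma 11** *Let $(\alpha,\pi,\tau,y)$ be a break, let $\alpha\le z\le\tau$, and let $T=Z(z,y]$ have a small number of probes. Let $V$ be a word that would follow $z$ if the period continued. Suppose that its end is free and that $\tau-z<|V|\le\Delta/K-2\pi$. For almost every $p$:*

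- *a program of small size, called the* veto*, fits $V$ and accepts no prefix of $T$;*
- *for every $\mu$ and $\eta$ as in Theorem 6, $T$ has a verifier that accepts no prefix of $V$.*

**Proof.** Both words are $(\Delta/K)$-compact, $T$ by Lemma 5. Give each a probe at index $\tau+1-z$, where they differ. For the veto, use the distribution concentrated on $T$ and error $1/2$. For $T$, use the average of $\mu$ and the distribution concentrated on $V$, with error $\min(\eta/2,1/4)$. □

### 5.2 Marking a position

**Lemma 12** *$\mathrm{Mark}(\Delta)$ holds.*

**Proof.** If each of the three middle groups has fewer than $K^4$ positions, their total length is less than $p$. Choose $z$ in the middle one, and tick whenever the clock shows $z\bmod p$.

Otherwise apply Lemma 8. Then apply Lemma 9 to its block, with the suffixes of $Z$ as the list. Let $z_1$ be the end of the selected cells. Require that $p$ divide no nonzero difference $x-x_a$ with $x\in O$.

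Consider an accepting run of $\Theta$ within groups $i-1,i,i+1$. At most $h$ of its $(h+1)m$ programs err, so some $m$ consecutive ones do not. They read an imitation. Hence the program for some cell, whose intended end is $x_a$, ends at a position $x\in O\cup O'$. The clock check gives $x\equiv x_a\pmod p$. If $x\in O$, then $x=x_a$, the remaining cells are read exactly, and the run ends at $z_1$.

If $O'$ is empty, take $z=z_1$ and the scanner of Lemma 9. Properties (b) and (c) give (M1) and (M2).

Now suppose that $O'$ is nonempty, and let $V$ be the part of $\hat Y$ after $z_1$. If $x\in O'$, then $x$ is followed by $\hat Y$. The part of $\hat Y$ after $x_a$ is a prefix of $\hat Y$, because cell lengths are multiples of $\pi$. The run therefore ends at $x+z_1-x_a$, and this position is followed by $V$. Since $x\notin[x_0,y)$, the run ends before $z_1$ or no earlier than $y$.

Apply Lemma 11 to $V$ and $T=Z(z_1,y]$. Whenever the scanner of Lemma 9 ticks, restart the verifier of $T$ and the veto in parallel. Discard both if the veto accepts. The marker ticks when the verifier of $T$ accepts, and this takes precedence over a simultaneous restart.

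The copy started at $z_1$ runs undisturbed and produces a tick at $y$. Any other copy started by a run of $\Theta$ within the three groups faces $V$, and so produces no tick. With (b) and (c), this gives (M1) and (M2) for $z=y$. □

### 5.3 Crossing a periodic stretch

**Lemma 13** *Let $|Z|\le L$, let $x\le\Delta$, and let $y$ be the first free position of $Z$ after $x$. Then the conclusion of $\mathrm{Ver}(\Delta)$ holds for the word $Z(x,y]$ with any small number of probes.*

**Proof.** The case $y=x+1$ is trivial. Otherwise Lemma 4 gives an $E$-th power, with a primitive root of length $\pi$, that begins at some $\alpha\le x-(E-1)\pi$ and ends in $(x,y)$. In particular $\pi\le\Delta/(E-1)$.

Extend its period to the right as far as possible, up to position $\tau$. Since $y$ is free, $\tau<y$. Every position in $(\tau,y)$ ends an $E$-th power of period at most $\pi$, and by (1) that power cannot begin before $\alpha$. Thus $(\alpha,\pi,\tau,y)$ is a break.

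If $\tau-x\le K\pi$, then $Z(x,y]$ is $(\Delta/K)$-compact by Lemma 5, and we are done. Assume that $\tau-x>K\pi$.

Any factor of $Z(\alpha,\tau]$ that has length $\tilde O(\pi)$ and ends at a station is $(\Delta/K)$-compact. Since the number of probes is small, there is a station $x'\in(x,x+\tilde O(\pi)]$ with no probe in $(x',x'+\Lambda]$. Let $z$ be the last station at or before $\tau$; then $z\ge x'+\Lambda$. The induction hypothesis handles $Z(x,x']$.

By Lemma 7, it remains to fit $Z(x',y]$ by a program that rarely accepts at time $y$ with a violated probe. We run two components in parallel. Below, $\eta'$ is $\eta$ divided by a sufficiently large number that is itself small.

**The driver.** Apply Lemma 11 to $T=Z(z,y]$, with $V$ one full period. The driver waits for a tick of the lock for $z$. It then switches the lock off and runs the veto and the verifier of $T$ in parallel. If the veto accepts, the driver starts the lock afresh. If the verifier accepts, so does the driver.

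On $Z$, every attempt before $z$ is vetoed after $\pi$ letters. The next position of the same class is $(p-1)\pi\ge\Lambda$ further on. So an attempt is made at $z$, and it accepts at $y$.

On any input, the starting times of the attempts are determined by the lock and the veto, which do not depend on $\mu$. Choose the verifier of $T$, with error $\eta'$, for the inputs read from the last such time before $y$. If the driver accepts at $y$ although a probe after $z$ is violated, this verifier has erred. Indeed, either it started at $z$ and missed the violation, or it accepted after the wrong number of letters.

**The monitor.** This component handles the probes in $(x',z]$, if there are any. Enclose each of them between consecutive stations, and merge enclosing intervals that are less than $\Lambda$ apart. We obtain a small number of intervals $J_1,\dots,J_b$ of length $\tilde O(\pi)$. They are at distance at least $\Lambda$ from one another and from $x'$.

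Require the same separation modulo $p\pi$. All endpoints are stations, so a failure would make $p$ divide one of a small number of fixed nonzero integers. The requirement therefore holds for almost every $p$.

Give each $J_a$ a verifier with error $\eta'$ for the inputs read from the beginning of $J_a$. The monitor cycles through the intervals in their cyclic order modulo $p\pi$, starting from $x'$. For each interval it waits for a tick of a fresh lock for the left endpoint, and then runs the verifier. Call these ticks and acceptances *events*.

On periodic input, the monitor visits in order all translates of the intervals by multiples of $p\pi$. This defines a schedule of events. After the first event, the scheduled gaps repeat with the cycle.

For an input $W$, let $\nu(W)$ be the number of initial events, up to time $y$, that occur exactly on schedule. On $Z$ the schedule is kept through time $z$. Suppose that $W$ violates a probe in $J_a$ and that the verifier of $J_a$ does not err there. Then the event scheduled at the end of $J_a$ is missed, so $\nu(W)<\nu(Z)$.

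The monitor measures each gap modulo a prime $q$ and counts events modulo $q$. It freezes the count permanently at the first gap with a wrong residue. When the driver accepts, the whole program accepts only if this count equals its final value on $Z$.

If $\nu(W)\ne\nu(Z)$, the counts at time $y$ can agree only if $q$ divides one of three nonzero integers. They are the first discrepancy in a gap on $W$, the first such discrepancy on $Z$, and $\nu(Z)-\nu(W)$. Each has magnitude $L^{O(1)}$, and a discrepancy that does not exist is omitted. By averaging, some prime among the first $O(h/\eta')$ makes the probability of such an agreement at most $\eta'$.

The combined program has small size and fits $Z(x',y]$. It accepts at time $y$ with a violated probe with probability at most $(b+2)\eta'$. □

### 5.4 Verifying a word

**Lemma 14** *$\mathrm{Ver}(\Delta)$ holds.*

**Proof.** We first show that any word of length at most $\Delta$ with a free end is fitted by a program of small size.

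For each free position $x$ other than the end, we maintain a later free position $f(x)$ and a plan for a program that goes from $x$ to $f(x)$. A plan consists of at most one marker, run until its first tick, and at most one use of Lemma 13. Initially $f(x)$ is the next free position.

Follow $w_0=0$, $w_1=f(w_0)$, and so on. If this path has at least $S$ steps, use its first $S$ steps as the groups in Lemma 12. By (M2), the marker leads from $w_{i-2}$ to a position $z>w_{i-1}$. If $z$ is not free, Lemma 13 continues to the next free position. This is a plan of the permitted form, and it increases $f(w_{i-2})$.

After at most $\Delta^2$ such improvements, the path reaches the end in fewer than $S$ steps. The improvements do not involve $p$. Only the plans on the final path are implemented, so only they exclude primes. Their concatenation is the required program.

Now let $Z$ be $\Delta$-compact. For each probe $b$, and also for $b=|Z|$, cut $Z$ at the last free position before $b$ and at the first free position at or after $b$. Lemma 13 handles the pieces that contain these indices. Every other piece has no probes, has length at most $\Delta$, and has a free end, so the first part applies to it. Lemma 7 combines the pieces. □

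**Proof of Theorem 6.** Since $E>K+1$, a $K$-compact word has length at most $K+1<p$. The clock alone then checks every letter and the length, which gives $\mathrm{Ver}(K)$. The first paragraph of the proof of Lemma 12 gives $\mathrm{Mark}(K)$. Lemmas 12 and 14 give the induction step.

Each construction uses a small number of smaller constructions. Their words, cuts and probes were all chosen without reference to $p$ or $\mu$. The union of the excluded sets therefore has size $\tilde O(K^3E)$ and does not depend on $\mu$. Only a constant number of components run in parallel at each step, so the sizes remain small.

Every choice is made by counting, by simulation on a weighted list, or by search over polynomially many candidates. The recursion has constant depth, so the total time is polynomial. □

## 6 Repairing the model

**Proof of Theorem 2.** The input word $Z$ is $K^C$-compact because $E>e(Z)$. Apply $\mathrm{Ver}(K^C)$ with the uniform distribution on the further words and $\eta=1/(2r)$. If there are no further words, use any distribution. Choose a prime that is not excluded. The resulting program errs on none of the further words.

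Storing the clock in the state gives an acceptor with at most $pK\le4K^{10}e(Z)$ states. In terms of the original $L$, we have $K^{10}=O(L^\varepsilon+r^{10c_0})$. □

**Proof of Theorem 1.** If $M(s)=\beta$, there is nothing to repair. Assume that $M(s)\ne\beta$.

The machine $M_1$ has one new state for each prefix of $s$, and starts at the one for the empty prefix. It follows these states along $s$, and returns to the appropriate state of $M$ on leaving them. It differs from $M$ only on $s$, and it has $|M|+|t|$ states. For empty $s$ this proves both bounds.

Now let $s$ be nonempty, and let the sample come from $r$ games against an $n$-state DFA $M^*$. We claim that the annotated word satisfies $e(Z)\le n$.

Suppose that $Z$ ends in $v^e$, and let $w_1<\dots<w_e=|s|$ be the ends of the copies of $v$. By the annotation, $M$ is in the same state at all these positions. All proper prefixes of $s$ are in $D$. Hence $M^*$ has one output at $w_1,\dots,w_{e-1}$ and a different output at $w_e$. The states of $M^*$ at these positions arise by iterating one function. If two of them coincided, the last would equal an earlier one, which is impossible. So they are distinct, and $e\le n$.

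No string of $D$ extends $s$, since $s\notin D$ and $D$ consists of the examples observed before $t$. Thus every other maximal string differs from $s$ at some letter, and its probe is defined. By Theorem 2, $A$ has $O(n(L^\varepsilon+r^c))$ states. It accepts $Z$, no proper prefix of $Z$, and no prefix of another maximal string.

Give $A$ an accepting state followed by a sink. The product $M_2$ computes the annotations from its $M$-component and feeds them to $A$. It outputs $\beta$ on $s$ and agrees with $M$ on $D$. Its size is $O(n|M|(L^\varepsilon+r^c))$. The number of maximal strings and their lengths are at most $k$, so the running time is polynomial. □

The factor $|M|$ need not compound over successive repairs. An agent can keep its base model and pay additively for each counterexample.

**Corollary 15** *Fix $\varepsilon>0$. Suppose that a DFA $M_0$ mispredicts $b\ge1$ examples of a game of length $L$ against an $n$-state opponent. In polynomial time one can construct a consistent DFA with $O(bn|M_0|L^\varepsilon)$ states that agrees with $M_0$ on all continuations of the game.*

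**Proof.** Annotate the game with the states of $M_0$ and cut it at the errors. A piece that ends in an error has no error in its interior. The preceding argument therefore gives $e\le n$ for that piece.

Chain the acceptors that Theorem 2 provides for these pieces, with a marked state after each acceptance and a final sink. Take the product with $M_0$, and correct the output at the marked states. An error on the empty string needs only a new initial state. □

**Corollary 16** *For every $\varepsilon>0$, any two distinct words of length at most $L$ are sent to different states by a DFA with $O(L^\varepsilon)$ states, computable in polynomial time. Thus $L^{o(1)}$ states suffice for the separating words problem.*

**Proof.** Let the words be $u$ and $v$, and let $\#$ be a new letter. Apply Theorem 2 to $Z=u\#$ and the further word $v\#$, with a probe at their first difference. Here $e(Z)=1$. The acceptor does not halt on $u$ or on $v$. It accepts $\#$ after $u$ but not after $v$, so the two states differ. □

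## 7 Conclusions

The number of states needed to absorb a counterexample in a repeated game can be made subpolynomial in the length of the game. The repair is deterministic, needs no teacher, and never exceeds the bound of Carmel and Markovitch. For one game it improves on that bound whenever $n|M|$ is well below $|t|^{1-\varepsilon}$. Taking $n$ to be the size of the smallest consistent DFA shows that the output is within a factor $O(|M||t|^\varepsilon)$ of optimal.

The result is asymptotic, and its constants grow very quickly as $\varepsilon$ decreases. It bounds the cost of each failed prediction, not the number of failures. We leave open whether $|t|^\varepsilon$ can be replaced by a power of $\log|t|$, and whether the dependence on $|M|$ can be made additive.
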